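# Sign Duals for Oblique Pursuits: Sharp Measurement Bounds for Symmetric I.I.D. Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** Oblique pursuits, such as oblique subspace thresholding pursuit (ObSTP), back-project with a dual matrix and are guaranteed by the restricted biorthogonality property (RBOP). The usual dual corrects only the covariance. We ask how many measurements the *best* dual needs when the entries are i.i.d., symmetric and nonzero with probability greater than 1/2. For subexponential entries, the normalized sign matrix gives the RBOP of order $s$ with $O(s\log(eN/s))$ rows, although the restricted isometry property can require $s\log^2(eN/s)$. For heavier tails, we assume a regularity condition stronger than finite variance, and take $s$ between a power of $\log N$ and a small multiple of $N$. The exact order is then $\sigma s\log(eN/s)$, where $\sigma$ is a truncated subexponential norm of the entries. A row-trimmed sign matrix attains this order, and no dual does better, even one chosen after seeing the whole matrix.

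**Keywords:** Compressed sensing, oblique pursuit, restricted biorthogonality property, dual matrix, heavy tails

## I. Introduction

Compressed sensing seeks an $s$-sparse vector $x\in\mathbb R^N$ from measurements
$$y=\Phi x+n, \tag{1}$$
where $\Phi\in\mathbb R^{m\times N}$ and $n$ is noise. Greedy algorithms locate the support from the proxy $\Phi^*y$. Their guarantees usually rest on the restricted isometry property (RIP).

**Definition 1** (see [1]): The constant $\delta_s(A)$ is the least $\delta$ such that $|\|Ax\|_2^2-\|x\|_2^2|\le\delta\|x\|_2^2$ for all $s$-sparse $x$.

Schnass and Vandergheynst [2] formed the proxy with a second matrix. Lee, Bresler and Junge [3] built the oblique pursuits on such a *dual* $\tilde\Phi\in\mathbb R^{m\times N}$, and introduced the RBOP.

**Definition 2** (see [3]): The constant $\theta_s(\tilde\Phi^*\Phi)$ is the least $\theta$ such that
$$|\langle x_1,\tilde\Phi^*\Phi x_2\rangle-\langle x_1,x_2\rangle|\le\theta\|x_1\|_2\|x_2\|_2$$
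for all $x_1,x_2$ supported on a common set of size $s$.

Liu [5] combined this framework with subspace thresholding pursuit [4] to obtain ObSTP, and recommends $\tilde\Phi=\Phi(\mathbb E\Phi^*\Phi)^{-1}$. Like the duals in [3], this choice is designed to correct second moments. For centered i.i.d. entries it is a multiple of $\Phi$, so the RBOP is the RIP again.

The RIP can also fail because of heavy tails. For Laplace entries it needs order $s\log^2(eN/s)$ rows [6], and polynomial tails cost more [7]. Nothing forces the dual to be linear in $\Phi$. We therefore ask: **can obliqueness repair heavy tails, and how many measurements does the best dual need?**

For $\ell_1$ minimization, order $s\log(eN/s)$ suffices under weak moment assumptions [8, 9]. The closest result for thresholding is due to Foucart and Lecué [10]. They reach this order for subexponential entries with a modified iteration that takes the sign of the *residual*. We take the sign of the *matrix*, once. The proxy stays linear in $y$, so existing RBOP guarantees apply. Signed regressors are classical in adaptive filtering [11], and truncated covariates are used in heavy-tailed regression [12]. To our knowledge, neither the RBOP of the sign matrix nor a tail-dependent lower bound for all duals was known.

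For symmetric i.i.d. entries with regular tails and at least polylogarithmic sparsity, we prove matching upper and lower bounds. Among the finite-variance laws of our model, the best dual always needs only $O(s\log(eN/s))$ rows exactly when the law is subexponential.

Section II fixes the model and the algorithm. Section III states the results, Section IV gives examples, and Section V concludes. The proofs are in Section VI.

## II. Preliminaries

Let $\Sigma_s$ be the set of $s$-sparse vectors with $\|x\|_2\le1$. The operator $H_s$ keeps the $s$ entries of largest modulus. Put
$$\|z\|_{(s)}=\|H_s(z)\|_2,\qquad \|M\|_{(s)}=\sup_{x_1,x_2\in\Sigma_s}\langle x_1,Mx_2\rangle .$$
Splitting supports into blocks gives, for every integer $j\ge1$,
$$\|M-I\|_{(s)}\le\theta_{2s}(M),\qquad \theta_{js}(M)\le j\|M-I\|_{(s)}. \tag{2}$$
The columns of $\Phi$ and $\tilde\Phi$ are $\phi_i$ and $\tilde\phi_i$.

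**Model.** The entries $\phi_{ri}$ are independent copies of a symmetric variable $\xi$ with $\mathbb P(\xi=0)<1/2$. Let
$$q(u)=\inf\{t\ge0:\mathbb P(|\xi|>t)\le u\},$$
and scale $\xi$ so that $q(1/2)=1$. We write $\phi_{ri}=\varepsilon_{ri}q(U_{ri})$, with independent fair signs $\varepsilon_{ri}$ and uniform variables $U_{ri}\in(0,1)$. Define
$$\ell=\log\frac{eN}{s},\qquad L=\ell+\log\ell,\qquad \nu=\log(eN),\qquad \sigma=\sup_{1\le u\le L}\frac{q(e^{-u})}{u}\ge1. \tag{3}$$
Thus $\sigma$ is the subexponential norm of $\xi$, tested only down to probability $e^{-L}=s/(eN\ell)$.

**Definition 3:** The variable $\xi$ is *$K$-subexponential* if $q(e^{-u})\le Ku$ for all $u\ge1$. For $p>2$, it is *$(p,\kappa)$-regular* if
$$q(\lambda u)\le\kappa\lambda^{-1/p}\big(q(u)+\log(1/u)\big)\qquad(0<\lambda\le1,\ 0<u\le1/2). \tag{4}$$

Subexponential and Weibull laws are regular for every $p>2$. So is Student's law when $p$ is its number of degrees of freedom. Regularity implies $q(u)\le Cu^{-1/p}$, and hence finite variance.

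**Definition 4:** For a set $R$ of rows, put $d_i=\sum_{r\in R}|\phi_{ri}|$ and
$$\tilde\phi_{ri}=\varepsilon_{ri}\mathbf 1_{\{r\in R\}}/d_i,$$
with $\tilde\phi_i=0$ if $d_i=0$. The *sign dual* uses all rows. The *trimmed sign dual* omits the $\lfloor m/4\rfloor$ rows of largest $\ell_\infty$ norm, with ties broken by index.

Neither dual requires knowledge of $s$ or of the law. Zero entries receive random signs.

For an index set $\Gamma$, let $Z(\Gamma)$ be the vector $z$ supported on $\Gamma$ that solves $(\tilde\Phi^*(y-\Phi z))_\Gamma=0$. This is the oblique projection step used in the analysis of [5].

---

**Algorithm 1: ObSTP [5] with unit step size**

Start from $x^0=0$ and $\Gamma^0=\varnothing$. For $k=1,2,\dots$:

1. $\tilde\Gamma^k=\Gamma^{k-1}\cup\operatorname{supp}H_s(\tilde\Phi^*(y-\Phi x^{k-1}))$.
2. $u^k=H_s(Z(\tilde\Gamma^k))$.
3. $\Gamma^k$ indexes the $s$ entries of $u^k+\tilde\Phi^*(y-\Phi u^k)$ of largest modulus.
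4. $x^k=Z(\Gamma^k)$.

---

## III. Main Results

All results refer to the model of Section II.

**Theorem 1:** Let $0<\theta\le1$. In each of the following cases, $\|\tilde\Phi^*\Phi-I\|_{(s)}\le\theta$ with probability at least $1-1/N$.

(a) The law is $K$-subexponential, $1\le s\le N$, $\tilde\Phi$ is the sign dual, and
$$m\ge C(K)\,\theta^{-2}s\ell .$$

(b) The law is $(p,\kappa)$-regular, $s\ge\nu^{b}$ with $b=(2p-2)/(p-2)$, $\tilde\Phi$ is the trimmed sign dual, and
$$C(p,\kappa)\,\theta^{-2}\sigma s\ell\le m\le N .$$

**Theorem 2:** Let $\mathbb E\xi^2\le V$ and $0<\eta<1$. There are $c_0,C_0>0$, depending only on $V$ and $\eta$, with the following property. If
$$C_0\nu^2\le s\le N\qquad\text{and}\qquad m\le c_0\,\sigma s\ell,$$
then with probability at least $1-\eta$, no matrix $\tilde\Phi\in\mathbb R^{m\times N}$ satisfies both
$$\min_i(\tilde\Phi^*\Phi)_{ii}\ge\tfrac12\qquad\text{and}\qquad\|\tilde\Phi^*\Phi\|_{(s)}\le2. \tag{5}$$
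In particular, $\theta_{2s}(\tilde\Phi^*\Phi)>1/2$ for every dual.

Let $m^*(N,s)$ be the least $m$ for which, with probability at least $1/2$, some dual has $\theta_{2s}(\tilde\Phi^*\Phi)\le1/2$.

**Corollary 1:** (i) If $\xi$ is $(p,\kappa)$-regular and $\nu^b\le s\le N/C(p,\kappa)$, then
$$m^*(N,s)\asymp\sigma\, s\log(eN/s),$$
with constants depending only on $p$ and $\kappa$.

(ii) If $\mathbb E\xi^2<\infty$, then $m^*(N,s)/(s\ell)$ is bounded over all $1\le s\le N/2$ if and only if $\xi$ is subexponential.

**Corollary 2:** Assume either case of Theorem 1 with $\theta=1/24$. With probability at least $1-2/N$, for all $s$-sparse $x$ and all $n$, Algorithm 1 satisfies
$$\|x^k-x\|_2\le2^{-k}\|x\|_2+C\|n\|_2/\sqrt m .$$

*Proof:* See Section VI.

**Remark 1:** The $s$ largest entries of one row can produce a measurement of size about $\sqrt s\,q(s/N)$ from a unit sparse vector. The usual dual multiplies this number by itself. The sign dual multiplies it by at most $\sqrt s$.

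**Remark 2:** If $\|H_s(\tilde\Phi^*\Phi x)-x\|_2\le\|x\|_2/2$ for all $s$-sparse $x$, then (5) holds. So, under the hypotheses of Theorem 2, no linear proxy and no fixed step size can halve every error in one thresholding step. We do not claim that all subsequent iterations must fail.

## IV. Examples

We compare the two duals by evaluating (3). Let $s\le N/4$. With probability at least $1/2$, the first row of $\Phi$ has $s$ entries of modulus at least $q(2s/N)$. The RIP, and hence the RBOP with the usual dual, then requires $m\ge c\,s\,q(2s/N)^2$. This is the familiar obstruction; compare [6, 7]. In the range of Corollary 1(i), the orders are as follows.

| Entries | Usual dual: necessary order | Best dual: exact order |
|---|---|---|
| Gaussian | $s\ell$ | $s\ell$ |
| Laplace | $s\ell^2$ | $s\ell$ |
| Weibull, tail $e^{-t^\alpha}$, $0<\alpha<1$ | $s\ell^{2/\alpha}$ | $s\ell^{1/\alpha}$ |
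| Student, $p>2$ degrees of freedom | $s(N/s)^{2/p}$ | $s(N\ell/s)^{1/p}$ |

In the Laplace and Weibull cases, the best dual takes exactly the square root of the factor multiplying $s$. In the Student case it does so up to $\ell^{1/p}$, and the saving is polynomial in $N/s$.

For Weibull entries and $s\ge\nu^{2/\alpha}$, $\ell_1$ minimization succeeds with order $s\ell$ rows [9, Corollary 5.3]. Thus, for $\alpha<1$, the existence of a good dual lies strictly between $\ell_1$ recovery and the RIP.

## V. Conclusion

A nonlinear dual can help even when the measurements are isotropic. For symmetric i.i.d. entries, the sign dual brings ObSTP to order $s\log(eN/s)$ throughout the subexponential class. Under the hypotheses of Corollary 1(i), the trimmed sign dual is optimal up to constants among all duals. We have not determined the sharp order for heavier tails at very small sparsity, or for dependent entries.

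## VI. Appendix

Constants $c,C$ may change between occurrences and depend only on the stated parameters. We write $M=\tilde\Phi^*\Phi$.

### A. Proof of Theorem 1

In case (a), replace $\sigma$ by $1$ throughout. Write $\|Z\|_{L_\nu}=(\mathbb E|Z|^\nu)^{1/\nu}$. Note that $\nu\le s\ell$ and $\nu=\ell+\log s\le2\sqrt s\,\ell$.

Let $\mathcal W=\{w\in\mathbb R^m:\|w\|_\infty\le1,\ \|w\|_2\le\sqrt\ell\}$, and put
$$\|z\|_*=\sup_{w\in\mathcal W}\langle w,z\rangle=\min_{z=z'+z''}\big(\|z'\|_1+\sqrt\ell\,\|z''\|_2\big),\qquad \mathcal K(A)=\sup_{x\in\Sigma_s}\|Ax\|_* .$$
Montgomery-Smith [13] used this norm to describe Rademacher sums.

**Lemma 1:** If $A\in\mathbb R^{m\times N}$ is fixed and $B\in\mathbb R^{m\times N}$ has independent fair sign entries, then
$$\big\|\,\|B^*A\|_{(s)}\big\|_{L_\nu}\le C\sqrt s\,\mathcal K(A).$$

*Proof:* Fix $x_1,x_2\in\Sigma_s$ and an optimal decomposition $Ax_2=z'+z''$. We have $|\langle Bx_1,z'\rangle|\le\sqrt s\|z'\|_1$. By Hoeffding's inequality, $|\langle Bx_1,z''\rangle|\le\sqrt{2t}\|z''\|_2$ with probability at least $1-2e^{-t}$.

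Taking a $1/4$-net on each support gives at most $e^{4s\ell}$ points. The norm $\|B^*A\|_{(s)}$ is at most twice the maximum over pairs of these points. Hence
$$\mathbb P\Big(\|B^*A\|_{(s)}>2\big(\sqrt s+\sqrt{16s+2t/\ell}\,\big)\mathcal K(A)\Big)\le2e^{-t}.$$
Integrate, using $\nu\le s\ell$. ∎

**Lemma 2:** Let $X\in\mathbb R^{m\times N}$ have i.i.d. symmetric entries $\zeta$ with
$$\mathbb E\,\zeta^2e^{|\zeta|/(C_1\sigma)}\le C_1,\qquad 1\le\sigma\le C_1e^\ell. \tag{6}$$
If $m\ge\sigma s\ell$, then $\|\mathcal K(X)\|_{L_\nu}\le C\sqrt{\sigma m\ell}$, where $C$ depends only on $C_1$.

*Proof:* Split $x\in\Sigma_s$ as $x'+x''$, where $x'$ contains the entries of modulus greater than $\sigma^{-1/2}$. Then $\|x'\|_1\le\min(\sqrt\sigma,\sqrt s)$ and $\|x''\|_\infty\le\sigma^{-1/2}$. We will use $\sigma\sqrt s\,\ell\le\sqrt{\sigma m\ell}$.

*The part $x''$.* We chain over a tensor product, in the manner of [14]. Let $\mathcal T$ be the set of matrices $wx^*$ with $w\in\mathcal W$, $x\in\Sigma_s$ and $\|x\|_\infty\le\sigma^{-1/2}$.

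By (6), $\mathbb Ee^{\lambda\zeta}\le e^{C_1\lambda^2}$ for $|\lambda|\le1/(C_1\sigma)$. Therefore, for every nonzero matrix $a$,
$$\mathbb P\big(|\langle X,a\rangle|\ge C\sqrt t\,\|a\|_F+C\sigma t\|a\|_{\max}\big)\le2e^{-t}.$$
For a process with these increments, Dirksen [15, Theorem 3.5 and (4)] bounds the $L_\nu$ norm of $\sup_{a\in\mathcal T}|\langle X,a\rangle|$ by a constant times
$$\int_0^\infty\!\sqrt{\log\mathcal N_F(\epsilon)}\,d\epsilon+\sigma\int_0^\infty\!\log\mathcal N_{\max}(\epsilon)\,d\epsilon+\sqrt\nu\sup_{\mathcal T}\|a\|_F+\sigma\nu\sup_{\mathcal T}\|a\|_{\max}. \tag{7}$$
Here $\mathcal N_F$ and $\mathcal N_{\max}$ are the covering numbers of $\mathcal T$ in the two norms.

The volume bound shows that the first term is at most $C\sqrt{\ell(m+s\ell)}$. The last two terms are at most $\sqrt{\nu\ell}+\sqrt\sigma\,\nu\le3\sqrt{m\ell}$.

For the second term, cover the $k$-sparse vectors in the unit ball of $\mathbb R^d$ by rounding each coordinate toward zero on the grid $\epsilon\mathbb Z$. The resulting integer vectors have $\ell_1$ norm at most $\min(\epsilon^{-2},\sqrt k/\epsilon)$. Counting them bounds the logarithm of the $\ell_\infty$ covering number by
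$$\begin{cases}C\epsilon^{-2}\log(ed\epsilon^2),& k^{-1/2}\le\epsilon\le1,\\ k\log(ed/k)+Ck\log\big(e/(\epsilon\sqrt k)\big),&0<\epsilon<k^{-1/2}.\end{cases}$$
The integral of this bound is at most $C\sqrt k\log(ed/k)$. This gives $C\sqrt s\,\ell$ for $\Sigma_s$ and, after scaling the case $k=d=m$, $C\sqrt{m\ell}$ for $\mathcal W$. On $\mathcal T$ we have
$$\|w_1x_1^*-w_2x_2^*\|_{\max}\le\sigma^{-1/2}\|w_1-w_2\|_\infty+\|x_1-x_2\|_\infty .$$
So the second term of (7) is at most $C\sigma\sqrt s\,\ell+C\sqrt{\sigma m\ell}$. All four terms are therefore $O(\sqrt{\sigma m\ell})$.

*The part $x'$.* We have $\|Xx'\|_*\le\|x'\|_1\max_j\|X_j\|_*$, where $X_j$ is the $j$th column. Put $\beta=\sqrt{m/\ell}$ and $f(t)=\min(t^2/\beta,|t|)$. Since $wt\le f(t)+\beta w^2$ for $|w|\le1$,
$$\|X_j\|_*\le\beta\ell+\sum_rf(X_{rj}).$$
For $\lambda=1/(C_1\sigma)$, condition (6) gives $\mathbb Ee^{\lambda f(\zeta)}\le1+\lambda C_1/\beta$. Chernoff's bound and a union bound over $j$ yield
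$$\big\|\max_j\|X_j\|_*\big\|_{L_\nu}\le C(\sqrt{m\ell}+\sigma\nu).$$
It remains to check that $\min(\sqrt\sigma,\sqrt s)\,\nu\le C\sqrt s\,\ell$. If $\sigma\le\sqrt s$, this follows from $\nu\le\ell(1+\log s)$. Otherwise $\log s\le2\log\sigma\le C\ell$, so $\nu\le C\ell$. ∎

**Step 1: a good event.** Let $\Omega$ be the event that every column has at least $0.4m$ entries of modulus at least $1$. In case (b), require also that at most $m/4$ rows contain an entry of modulus greater than $\tau=q(1/(8N))$.

By Hoeffding's inequality,
$$\mathbb P(\Omega^c)\le Ne^{-m/50}+e^{-m/32}\le\frac1{2N}.$$
On $\Omega$, every $d_i$ is at least $0.15m$. In case (b), every retained entry has modulus at most $\tau$.

**Step 2: decoupling.** Let $B=(\varepsilon_{ri})$, and let $G$ be the coordinate projection onto the retained rows. On $\Omega$ we have $M_{ii}=1$, so
$$M-I=\operatorname{diag}(d_i^{-1})\,T,$$
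where $T$ is the off-diagonal part of $B^*G\Phi$.

Let $J$ be a uniformly random set of column indices, with coordinate projection $P_J$. Then
$$T=4\,\mathbb E_J\,P_JB^*G\Phi P_{J^c}.$$
Condition on the variables $U_{ri}$, which determine $G$ and $\Omega$. For fixed $J$, the matrices $BP_J$ and $\Phi P_{J^c}$ involve disjoint sets of signs. We may therefore replace $B$ by an independent copy. Jensen's inequality and Lemma 1 give
$$\big\|\mathbf 1_\Omega\|M-I\|_{(s)}\big\|_{L_\nu}\le\frac{C\sqrt s}{m}\,\big\|\mathbf 1_\Omega\mathcal K(G\Phi)\big\|_{L_\nu}. \tag{8}$$

**Step 3: bounding $\mathcal K(G\Phi)$.** In case (a), Lemma 2 applies directly to $\Phi$.

In case (b), put $Q=\sigma L$. Let $X$ keep the entries of $\Phi$ of modulus at most $Q$. Let $Y$ keep those of modulus in $(Q,\tau]$. On $\Omega$ we have $G\Phi=GX+GY$, and hence
$$\mathcal K(G\Phi)\le\mathcal K(X)+\sqrt\ell\,\|Y\|_{\rm op}.$$

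An entry $\zeta$ of $X$ satisfies $\mathbb P(|\zeta|>\sigma u)\le e^{-u}$ for all $u\ge1$, so $\mathbb Ee^{|\zeta|/(2\sigma)}\le C$. Regularity bounds $\mathbb E|\xi|^{(p+2)/2}$ and gives $\sigma\le Ce^{L/2}\le Ce^\ell$. Hölder's inequality now proves (6), so Lemma 2 applies to $X$.

Applying (4) at $u=e^{-L}$ gives $q(\lambda e^{-L})\le2\kappa\lambda^{-1/p}Q$. Consequently the variance $\gamma$ of an entry of $Y$, and the level $\tau$, satisfy
$$\gamma\le\int_0^{e^{-L}}q(u)^2\,du\le\frac{CQ^2s}{N\ell},\qquad \tau\le CQ(s/\ell)^{1/p}.$$

We use the following bound of Bandeira and van Handel [16, Corollary 3.12], applied to the symmetric dilation of $Y$. If $m\le N$ and the entries are independent, symmetric, bounded by $\tau$ and of variance $\gamma$, then
$$\mathbb P\big(\|Y\|_{\rm op}>C\sqrt{\gamma N}+t\big)\le2Ne^{-ct^2/\tau^2}.$$
The assumption $s\ge\nu^b$ gives $\sqrt\nu\le(s/\ell)^{1/2-1/p}$. Therefore
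$$\sqrt\ell\,\big\|\,\|Y\|_{\rm op}\big\|_{L_\nu}\le C\sqrt\ell\,\big(\sqrt{\gamma N}+\tau\sqrt\nu\big)\le C\sqrt s\,Q\le C\sqrt{\sigma m\ell}.$$

In both cases, the right side of (8) is at most $C\sqrt{\sigma s\ell/m}$. By Markov's inequality, a variable exceeds $e$ times its $L_\nu$ norm with probability at most $1/(eN)$. Adding $\mathbb P(\Omega^c)$ proves Theorem 1. ∎

### B. Proof of Theorem 2

In this subsection, $\rho=s/N$ and $k=\lfloor\ell/50\rfloor$. The following lemma turns a bound on sparse test vectors into a Euclidean bound on most rows of a matrix. Its use of several simultaneously large summands is modeled on lower bounds for independent sums, as in [17].

**Lemma 3:** Let $\rho$ be smaller than a suitable absolute constant, and let $d\ge k^2$. Let $v$ be uniform among the vectors in $\{0,\pm1\}^d$ with exactly $k$ nonzero entries. Suppose that $W\in\mathbb R^{N\times d}$ and $F>0$ satisfy
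$$\mathbb E_v\big(\|Wv\|_{(s)}-F\big)_+^2\le\rho^{1/10}F^2 .$$
Then at least $0.9N$ rows of $W$ have Euclidean norm at most $7F\sqrt{d/s}\,/k$.

*Proof:* Scale so that $F=\sqrt s$. Put $z=Wv$ and $f=\|z\|_{(s)}$. Only the $s$ largest entries of $z$ can exceed $f/\sqrt s$ in modulus, so $\sum_i(|z_i|-f/\sqrt s)_+^2\le f^2$. Since $\mathbb Ef^2\le4s$,
$$\frac1N\sum_i\mathbb E(|z_i|-1)_+^2\le\frac{2\mathbb Ef^2}{N}+\frac{2\mathbb E(f-F)_+^2}{s}\le10\rho^{1/10}.$$
Hence at least $0.9N$ rows $w$ satisfy
$$\mathbb E(|\langle w,v\rangle|-1)_+^2\le100\rho^{1/10}\le e^{-4k}. \tag{9}$$

Fix such a row. Write $\langle w,v\rangle=\sum_{a=1}^k\epsilon_aw_{r_a}$, with distinct random indices and independent fair signs. By (9) and symmetry, this sum is at least $2$ with probability at most $e^{-4k}/2$.

Let $n_t=\#\{r:|w_r|\ge t\}$. For $2/k\le t\le2$, put $j=\lceil2/t\rceil$, so that $j\le\min(k,4/t)$. If $n_t\ge2j$, the first $j$ summands are all at least $t$ with probability at least $(n_t/(4d))^j$. Given this, the remaining sum is nonnegative with probability at least $1/2$. Thus $(n_t/(4d))^j\le e^{-4k}$. Whether or not $n_t\ge 2j$, we obtain
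$$n_t\le8/t+4de^{-kt}.$$
It follows that
$$\sum_r\min(w_r^2,4)=\int_0^22t\,n_t\,dt\le\frac{4d}{k^2}+32+\frac{8d}{k^2}\le\frac{44d}{k^2}.$$
Finally, Jensen's inequality over $\epsilon_2,\dots,\epsilon_k$ and (9) give
$$\sum_{|w_r|>2}w_r^2\le4d\,\mathbb E(|w_{r_1}|-1)_+^2\le4de^{-4k}\le d/k^2 .$$
Hence $\|w\|_2\le7\sqrt d/k$. ∎

**Reductions.** Chebyshev's inequality gives $q(u)\le\sqrt{V/u}$. Therefore
$$\sigma\ell\le C\rho^{-0.6}. \tag{10}$$
Under (5), an $s\times s$ principal submatrix of $M$ has trace at least $s/2$ and norm at most $2$, so $m\ge s/4$. By (10), this settles the case $\rho\ge\rho_0$ for any fixed $\rho_0$, once $c_0$ is small. We may thus assume that $\rho$ is small in terms of $V$ and $\eta$.

Appending independent rows to $\Phi$, and zero rows to $\tilde\Phi$, preserves (5). So we may take $m=\lfloor c_0\sigma s\ell\rfloor$ with $c_0\le1$. Then $m/N\le C\rho^{0.4}$, and $m\ge k^2$ when $C_0\ge2/c_0$. The constants $C$ below do not depend on $c_0$ or $C_0$.

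Call an event *likely* if its probability is at least $1-\eta/10$. We use fewer than ten likely events, and none depends on $\tilde\Phi$. On their intersection, suppose that some $\tilde\Phi$ satisfies (5). We will find an index $i$ with $M_{ii}\le Cc_0$, which is a contradiction for small $c_0$.

**Step 1: basic bounds.** By Markov's inequality, it is likely that
$$\|\phi_i\|_2\le C\sqrt m\quad\text{for at least }0.9N\text{ indices }i. \tag{11}$$

Khintchine's and Jensen's inequalities, with $\mathbb E|\xi|\ge1/2$, give $\mathbb E|\langle\phi_i,\psi\rangle|\ge\|\psi\|_2/3$. Symmetrization and contraction give
$$\mathbb E\sup_{\|\psi\|_2\le1}\big|\|\Phi^*\psi\|_1-\mathbb E\|\Phi^*\psi\|_1\big|\le4\sqrt{VmN}.$$
Since $m/N$ is small, it is likely that
$$\|\Phi^*\psi\|_2\ge N^{-1/2}\|\Phi^*\psi\|_1\ge\sqrt N\,\|\psi\|_2/4\quad\text{for all }\psi\in\mathbb R^m. \tag{12}$$

Cutting any $x\in\mathbb R^N$ into blocks of $s$ entries, in order of decreasing modulus, shows that
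$$\|Mx\|_{(s)}\le2\big(\|x\|_2+\|x\|_1/\sqrt s\big). \tag{13}$$
By (12), every $z\in\mathbb R^m$ equals $\Phi x$ for some $x$ with $\|x\|_2\le4\|z\|_2/\sqrt N$. Thus
$$\|\tilde\Phi^*z\|_{(s)}\le16\|z\|_2/\sqrt s. \tag{14}$$

Choose $u\in[1,L]$ with $q(e^{-u})\ge\sigma u/2$. There are two cases.

**Step 2: the case $u\le k$.** Here many columns have large entries in any prescribed small set of rows. Put $j=\lfloor k/u\rfloor\ge k/(2u)$. Let $z\in\{0,\pm1\}^m$ have $j$ nonzero entries. Say that column $i$ *matches* $z$ if
$$U_{ri}\le e^{-u}\quad\text{and}\quad\varepsilon_{ri}=z_r\qquad\text{for all }r\in\operatorname{supp}z .$$
This has probability $\pi=(e^{-u}/2)^j\ge e^{-2k}\ge c\rho^{1/25}$.

Let $x(z)$ be the indicator vector of the matching columns, divided by $N\pi$. Then $\mathbb E\Phi x(z)=\bar t z$, where
$$\bar t=\mathbb E[q(U)\mid U\le e^{-u}]\ge\sigma u/2 .$$
For $v$ as in Lemma 3 with $d=m$, let $x(v)$ be the average of $x(z)$ over all restrictions $z$ of $v$ to $j$ nonzero entries. Then $\mathbb E_\Phi\Phi x(v)=\alpha v$, where $\alpha=\bar tj/k\ge\sigma/4$. Put
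$$\Delta(v)=\sqrt s\,\|x(v)\|_2+\big|\|x(v)\|_1-1\big|+\|\Phi x(v)-\alpha v\|_2 .$$
Convexity and the independence of the columns give
$$\mathbb E_\Phi\Delta(v)^2\le3\Big(\frac{s}{N\pi}+\frac1{N\pi}+\frac{Vm}{N\pi^2}\Big)\le C\rho^{0.3}.$$
So it is likely that $\mathbb E_v\Delta(v)^2\le C\rho^{0.3}$.

Now $\alpha\tilde\Phi^*v=Mx(v)-\tilde\Phi^*(\Phi x(v)-\alpha v)$. By (13) and (14),
$$\alpha\sqrt s\,\|\tilde\Phi^*v\|_{(s)}\le2+16\Delta(v).$$
Lemma 3 applies with $W=\tilde\Phi^*$ and $F=2/(\alpha\sqrt s)$. It gives $\|\tilde\phi_i\|_2\le C\sqrt m/(\sigma s\ell)$ for at least $0.9N$ indices. For an index that also satisfies (11),
$$M_{ii}\le\frac{Cm}{\sigma s\ell}\le Cc_0 .$$

**Step 3: the case $u>k$.** Here single large entries suffice, because
$$t:=q(e^{-L})\ge\sigma k/2\ge c\sigma\ell .$$
First apply Lemma 3 with $W=M$, $d=N$ and $F=2\sqrt k$. This is allowed because $k\le s$. The $i$th row of $M$ is $(\Phi^*\tilde\phi_i)^*$, so (12) gives
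$$\|\tilde\phi_i\|_2\le C/\sqrt{s\ell}\quad\text{for at least }0.9N\text{ indices}. \tag{15}$$

Define $\Psi\in\mathbb R^{m\times N}$ by
$$\Psi_{rj}=\varepsilon_{rj}\mathbf 1\{U_{rj}\le e^{-L},\ j\le N/2\}.$$
A row has on average $\bar n=\lfloor N/2\rfloor e^{-L}\asymp s/\ell$ nonzero entries. Since $\bar n\ge cC_0\nu$, Chernoff's bound makes it likely that every row has between $\bar n/2$ and $2\bar n$ of them.

For $v$ as in Lemma 3 with $d=m$, we then have $\|\Psi^*v\|_1\le2\bar nk\le s$ and $\|\Psi^*v\|_2^2\le s+\omega(v)$, where
$$\omega(v)=\sum_{r\ne r'\in\operatorname{supp}v}\ \sum_j|\Psi_{rj}\Psi_{r'j}| .$$
Since $\mathbb E_\Phi\,\omega(v)\le k^2\bar ne^{-L}\le s\rho$, it is likely that $\mathbb E_v\omega(v)\le Cs\rho$. By (13),
$$\|M\Psi^*v\|_{(s)}\le4\sqrt s+2\sqrt{\omega(v)}.$$
Lemma 3 with $W=M\Psi^*$ and $F=4\sqrt s$ gives
$$\|\Psi\Phi^*\tilde\phi_i\|_2\le C\sqrt m/\ell\quad\text{for at least }0.9N\text{ indices}. \tag{16}$$

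Write $\Phi\Psi^*=D+\Xi$, where $D$ is diagonal and $\Xi$ has zero diagonal. The row counts give $D_{rr}\ge t\bar n/2$. Each entry of $\Xi$ has second moment at most $V\bar n$, so it is likely that $\|\Xi\|_F^2\le Cm^2\bar n$.

The columns $\phi_i$ with $i>N/2$ are independent of $D$ and $\Xi$. Conditionally on the first half of the columns,
$$\mathbb E\|\Xi D^{-1}\phi_i\|_2^2\le V\|\Xi D^{-1}\|_F^2\le\frac{Cm^2}{t^2\bar n}.$$
Hence, with conditional probability at least $1-\eta/10$,
$$\|\Xi D^{-1}\phi_i\|_2\le\frac{Cm}{t\sqrt{\bar n}}\quad\text{for at least }0.4N\text{ indices}. \tag{17}$$

Some index satisfies all of (11), (15), (16) and (17). For this index, the identity $\phi_i=(\Phi\Psi^*-\Xi)D^{-1}\phi_i$ gives
$$\begin{aligned}
M_{ii}&=\langle\Psi\Phi^*\tilde\phi_i,D^{-1}\phi_i\rangle-\langle\tilde\phi_i,\Xi D^{-1}\phi_i\rangle\\
&\le\frac{Cm}{\ell t\bar n}+\frac{Cm}{t\sqrt{s\ell\bar n}}\le\frac{Cm}{st}\le Cc_0 .
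\end{aligned}$$
This excludes (5). The assertion about $\theta_{2s}$ follows from (2). ∎

### C. Proofs of the corollaries

*Corollary 1.* For (i), use Theorem 1(b) with $\theta=1/4$, inequality (2), and Theorem 2 with $\eta=1/4$. When $N/s$ is large, (10) ensures that the required $m$ is at most $N$. Also $\nu^b\ge C_0\nu^2$ for large $N$, because $b>2$.

For (ii), Theorem 1(a) gives sufficiency. If $\xi$ is not subexponential, take $s=\lceil\sqrt N\rceil$. Then $\sigma\to\infty$ as $N\to\infty$, and Theorem 2 applies. ∎

*Corollary 2.* The argument is the standard one for pursuits; compare [3, 5]. By (2), $\vartheta:=\theta_{3s}(M)\le1/8$. In particular, the systems defining $Z(\Gamma)$ are invertible for $|\Gamma|\le2s$. Put $\epsilon=\|\tilde\Phi^*n\|_{(2s)}$.

For such a $\Gamma$, the vector $z=Z(\Gamma)$ satisfies
$$(x-z)_\Gamma=\big((I-M)(x-z)-\tilde\Phi^*n\big)_\Gamma .$$
Hence
$$\|x-Z(\Gamma)\|_2\le\frac{\|x_{\Gamma^c}\|_2+\epsilon}{1-\vartheta}. \tag{18}$$
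Since $\Gamma^{k-1}\subseteq\tilde\Gamma^k$ and $H_s$ gives a best $s$-sparse approximation,
$$\|x-u^k\|_2\le2\|x-Z(\tilde\Gamma^k)\|_2\le\frac{2(\|x-x^{k-1}\|_2+\epsilon)}{1-\vartheta}.$$

Let $S\supseteq\operatorname{supp}x$ have size $s$, and put $w=u^k+\tilde\Phi^*(y-\Phi u^k)$. Then $w-x=(I-M)(u^k-x)+\tilde\Phi^*n$. The choice of $\Gamma^k$ gives $\|w_{S\setminus\Gamma^k}\|_2\le\|w_{\Gamma^k\setminus S}\|_2$, so
$$\|x_{(\Gamma^k)^c}\|_2\le\sqrt2\,\|(w-x)_{S\triangle\Gamma^k}\|_2\le\sqrt2\,\big(\vartheta\|x-u^k\|_2+\epsilon\big).$$
Applying (18) again yields $\|x-x^k\|_2\le\frac12\|x-x^{k-1}\|_2+4\epsilon$.

Finally, the RIP of the random sign matrix $B$ [18, Chapter 9] gives $\|Bz\|_2\le2\sqrt m$ for all $z\in\Sigma_{2s}$, with probability at least $1-1/N$. Together with $d_i\ge0.15m$, this gives $\epsilon\le C\|n\|_2/\sqrt m$. Iterating the recursion completes the proof. ∎
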